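# A Cube-Root Law for Tree Representations of Vector Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gromov's embedding and single linkage hierarchical clustering (SLHC) represent a metric space by a tree. Their additive error is at most a local defect (hyperbolicity and ultrametricity, respectively) times an amplification factor. The known general bounds on this factor grow with the cardinality or the diameter of the data. We prove that for every finite subset of $m$-dimensional Euclidean space the factor is $O((m\log m)^{1/3})$, and that for some subsets every tree incurs a factor $\Omega(m^{1/3})$. The exponent $1/3$ is also the correct one for Hamming distance and for $\ell_p^m$ with any $1\le p<\infty$. For arbitrary norms the worst factor is $\Theta(m)$, and this order occurs in $\ell_\infty^m$ as well as for norms arbitrarily close to the Euclidean one. As a consequence we find a threshold for multiplicative distortion. Euclidean sets satisfying the strong triangle inequality up to a factor $1+\varepsilon$ are uniformly close to ultrametrics below dimension $\varepsilon^{-3+o(1)}$, and can be arbitrarily far from them above it.

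## 1 Introduction

Phylogenies and cluster hierarchies are commonly estimated by fitting a tree to a table of distances. In the *numerical taxonomy problem* [2], one is given a finite metric space $(X,d_X)$ and seeks a tree metric $t$ with small additive distortion $\|d_X-t\|_\infty$. Four points can already obstruct a good fit: if the hyperbolicity of $X$ is $\delta$, then no tree has distortion below $\delta/2$. Gromov [9] showed that on $n$ points, distortion $2\delta\log_2(2n)$ is always attainable. We call the ratio of distortion to local defect the *amplification factor*.

Chowdhury, Mémoli and Smith [7] proposed that this factor should be governed by the dimension of the data, not by its size. For doubling dimension $\rho\ge1$ and diameter $D$, they bounded it by $O(\rho\log(2+D/(\delta\rho)))$. They also observed that Gromov's construction is dual to SLHC, and so obtained the same bound for SLHC, with a three-point defect called ultrametricity in place of $\delta$.

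In practice the input is often a set of feature vectors or aligned sequences. With $m$ coordinates, $\rho$ can be of order $m$, and the ratio $D/\delta$ is large exactly when the data is treelike. This leaves a basic question open.

**Question 1.** *Let $X$ be a finite set of vectors with $m$ coordinates. Is the amplification factor bounded by a function of $m$ alone? If so, how fast does the best such function grow?*

We show that such a function exists and determine its growth exponent. The table gives the worst-case factor, up to constants that may depend on $p$.

| Ambient space | Lower bound | Upper bound |
|---|---|---|
| Euclidean space $\ell_2^m$, Hamming cube $\{0,1\}^m$ | $m^{1/3}$ | $m^{1/3}(\log m)^{1/3}$ |
| $\ell_p^m$, $1\le p<\infty$ | $m^{1/3}$ | $m^{1/3}(\log m)^{5/6}$ |
| $\ell_\infty^m$, or the worst norm on $\mathbb R^m$ | $m$ | $m$ |

Each row holds both for trees with hyperbolicity and for ultrametrics with ultrametricity. The upper bounds are achieved by Gromov's embedding, from any base point, and by SLHC. The lower bounds apply to all trees, so no other method has a better exponent.

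**Remark 1.** Covering numbers cannot detect the exponent $1/3$. Our Euclidean examples have $2^k+1$ points, hence doubling dimension at most $k+1$, and their amplification factor is $\Omega(k)$. Moreover, changing the Euclidean norm by one percent can raise the exponent from $1/3$ to $1$ (Theorem 14).

**An overview of the method.** If either embedding makes an error of $k$ times the local defect, then the data contains a chain of touching balls whose gaps are nearly ultrametric. In such a chain we find $2^{\Omega(k)}$ pairs of points that behave like the *cherries* (pairs of sibling leaves) of a tree. The two points of a pair are far apart, but the four distances between two different pairs agree up to relative error $O(1/k)$. In Euclidean space the directions of these pairs then have inner products $O(1/k)$. A rank theorem of Alon shows that so many nearly orthogonal vectors need dimension $\Omega(k^3/\log k)$. One factor $k$ comes from the number of pairs, and a factor $k^2$ from their accuracy. For other $p$, we split $\|x-y\|_p^p$ into a part of low rank and a small semidefinite part.

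After reviewing earlier work in §2 and notation in §3, we introduce chains of balls in §4 and extract cherries in §5. The main theorems are proved in §6 and the lower bounds in §7. Appendix A contains two deferred proofs.

## 2 Related Literature

Gromov's factor $\log n$ is optimal for general metrics, and improvements have required extra structure. The closest work is [7]. For subsets of $\mathbb R^m$ it gives the factor $O(m\log(2+D/(\delta m)))$. Our bounds remove the diameter and replace $m$ by roughly its cube root, although the bound of [7] can still be the better one when $\rho\ll m^{1/3}$. Mémoli and Okutan [13] replace $n$ by the first Betti number of a graph containing $X$, at the cost of using the hyperbolicity of that graph. Kerr [11] proves that the geodesic spaces whose finite subsets have uniformly bounded error are exactly the quasi-trees. Averaged defects and errors are studied by Chatterjee and Sloman [6], Yim and Gilbert [18], and Yim [17]. We know of no earlier worst-case bound that is sublinear in the dimension.

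Several of our tools are classical. Alon [3] used his rank theorem to limit Euclidean dimension reduction. Alon and Pudlák [4] bounded equilateral sets in $\ell_p^m$ through low-rank approximations of $|s-t|^p$. Reducing rank by random projection is standard; see [12]. The conditional definiteness of $|s-t|^p$ is familiar from interpolation theory [14]. The new steps are the extraction of exponentially many cherries from a single badly fitted distance, and a rank estimate for them that loses only logarithms for every finite $p$.

Our lower bounds realize a logarithmically rescaled path in few dimensions. This is the usual extremal example for Gromov's theorem, and is close to the snowflaked path of [7]. Multiplicative relaxations of the four-point condition were studied by Abraham et al. [1]. The curve in Proposition 16 follows the multiscale scheme of Assouad [5], combined with random projection as in Gottlieb and Krauthgamer [8].

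## 3 Preliminaries on treeness, tree embeddings, and rank

Throughout, $m\ge2$ and $\log=\log_2$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ denote positive constants depending only on $p$. Their values may change between occurrences.

For a finite metric space $X$, write $d_{ij}=d_X(x_i,x_j)$. The *hyperbolicity* [9] and *ultrametricity* [7] of $X$ are

$$\operatorname{hyp}(X)=\max_{x_1,\dots,x_4}\tfrac12\big(d_{12}+d_{34}-\max(d_{13}+d_{24},\,d_{14}+d_{23})\big),$$

$$\operatorname{ult}(X)=\max_{x_1,x_2,x_3}\big(d_{13}-\max(d_{12},d_{23})\big).$$

A *tree metric* is a pseudometric of hyperbolicity zero.

**Lemma 2.** $\operatorname{hyp}(X)\le\operatorname{ult}(X)$. *In particular, ultrametrics are tree metrics.*

*Proof.* By symmetry, assume that $d_{13}$ is the least of $d_{13},d_{14},d_{23},d_{24}$. Then $d_{12}\le d_{23}+\operatorname{ult}(X)$ and $d_{34}\le d_{14}+\operatorname{ult}(X)$. Add the two inequalities. ∎

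**The two embeddings.** Given a base point $o\in X$, the Gromov product is $g(x,y)=\frac12(d_X(o,x)+d_X(o,y)-d_X(x,y))$. It satisfies $g(x,y)\le d_X(o,x)$ and

$$g(x,z)\ge\min(g(x,y),g(y,z))-\operatorname{hyp}(X).\tag{1}$$

With extrema taken over chains $x=x_0,\dots,x_l=x'$ in $X$, the SLHC ultrametric and Gromov's tree metric are

$$u_X(x,x')=\min_{\text{chains}}\max_i d_X(x_i,x_{i+1}),$$

$$t_{X,o}(x,x')=d_X(o,x)+d_X(o,x')-2\max_{\text{chains}}\min_i g(x_i,x_{i+1}).$$

Both are bounded above by $d_X$.

**Results used without proof.**

**Theorem 3** (Alon [3]). *Let $A$ be a real $N\times N$ matrix with $|A_{aa}|\ge\frac12$ for all $a$ and $|A_{ab}|\le\varepsilon$ for $a\ne b$, where $\frac1{2\sqrt N}\le\varepsilon<\frac14$. Then $\operatorname{rank}A\ge c\log N/(\varepsilon^2\log(1/\varepsilon))$.*

**Theorem 4** (Johnson and Lindenstrauss [10]). *Given $0<\eta<1$ and $N\ge2$ vectors $v_a$ in a Euclidean space, there is a linear map $P$ into a Euclidean space of dimension at most $C\eta^{-2}\log N$ such that $|\langle Pv_a,Pv_b\rangle-\langle v_a,v_b\rangle|\le\eta\|v_a\|_2\|v_b\|_2$ for all $a,b$.*

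**Theorem 5** (Polyanskii [16]). *In an $m$-dimensional normed space, a family of pairwise intersecting closed balls of positive radii, none containing the center of another in its interior, has at most $3^{m+1}$ members.*

## 4 Duality through chains of balls

The following notion lets us treat the two dual embeddings at once.

**Definition 1.** Let $Y$ be a finite metric space with radii $r:Y\to[0,\infty)$. The *gap* between two points is $\gamma(x,y)=d_Y(x,y)-r(x)-r(y)$, and the points *touch* if $\gamma(x,y)\le0$. We call $Y$ a *$\lambda$-necklace* if its touching graph is connected and

$$\gamma(x,z)\le\max(\gamma(x,y),\gamma(y,z))+\lambda\qquad\text{for all }x,y,z\in Y.\tag{2}$$

The *width* of $Y$ is its largest gap.

A $0$-necklace has width at most $0$. When $\lambda>0$, we may rescale to $\lambda=1$.

**Lemma 6.** *A finite metric space $X$ contains an $\operatorname{ult}(X)$-necklace of width at least $\|d_X-u_X\|_\infty$. For each $o\in X$, it contains a $2\operatorname{hyp}(X)$-necklace of width at least $\|d_X-t_{X,o}\|_\infty$.*

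*Proof.* If the error is zero, take one point with radius zero. Otherwise let $x\ne x'$ realize the error, and let $Y$ be the set of points of an optimal chain between them.

For SLHC, give every point the radius $u_X(x,x')/2$. Then $\gamma=d_X-u_X(x,x')$, and all the claims follow.

For Gromov's embedding, let $\tau=\min_i g(x_i,x_{i+1})$ and $r(y)=d_X(o,y)-\tau$. These radii are nonnegative, and $\gamma=2(\tau-g)$. Hence consecutive points touch, (1) gives (2), and $\gamma(x,x')=d_X(x,x')-t_{X,o}(x,x')$. ∎

Gromov's halving argument shows that a wide necklace has many separated points.

**Lemma 7.** *Let $s\ge0$ and let $j\ge1$ be an integer. A $1$-necklace of width greater than $s+j$ contains $2^{j-1}$ points whose pairwise gaps exceed $s$.*

*Proof.* Join two points when their gap is at most $s$. This graph is connected. By (2) and induction on $i$, the ends of a path with at most $2^i$ edges have gap at most $s+i$. So a shortest path between two points realizing the width has more than $2^j$ edges. Its vertices of even index are pairwise nonadjacent. ∎

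This already gives a bound free of cardinality and diameter.

**Theorem 8.** *Let $X$ be a finite subset of an $m$-dimensional normed space, and let $o\in X$. Then*

$$\|d_X-u_X\|_\infty\le(4m+8)\operatorname{ult}(X),\qquad\|d_X-t_{X,o}\|_\infty\le(8m+16)\operatorname{hyp}(X).$$

*Proof.* By Lemma 6, it suffices to show that a $1$-necklace of width $E>2$ has $E\le4m+8$. Lemma 7, with $s=E/2$ and $j=\lceil E/2\rceil-1$, gives at least $2^{E/2-2}$ points with pairwise gaps in $(E/2,E]$. The closed balls of radii $r(y)+E/2$ about these points intersect pairwise, and none contains another center. By Theorem 5, $2^{E/2-2}\le3^{m+1}$. ∎

## 5 Cherries in wide necklaces

**Definition 2.** Pairs $(x_a,x_a')$, $1\le a\le N$, in a normed space form a family of $N$ *cherries with tolerance $\varepsilon$* if:

1. the set of all their points has diameter at most $1$;
2. $\|x_a-x_a'\|\ge1/15$ for every $a$;
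3. for $a\ne b$, the four distances from $\{x_a,x_a'\}$ to $\{x_b,x_b'\}$ lie in an interval of length $\varepsilon$.

The interval in the last condition may depend on $a$ and $b$. This freedom is what allows the families below to be exponentially large.

**Theorem 9.** *Let $1\le p<\infty$, and let $Y\subset\ell_p^m$ be a $1$-necklace of width $E$. Let $k$ be the integer with $4k+4<E\le4k+8$, and suppose that*

$$k\ge8,\qquad 2^{k-1}>2m+15k\ln(3pm).\tag{3}$$

*Then a rescaled copy of $Y$ contains $2^k$ cherries with tolerance $1/k$.*

*Proof.* Note that $E\le5k$. By Lemma 7 with $s=2k+3$ and $j=2k+1$, there are $2^{2k}$ points $z_a$ such that $\Gamma_{ab}:=\gamma(z_a,z_b)>2k+3$ for $a\ne b$.

**Claim 1.** *There are sets $S_a\subset Y$, each consisting of $2^{k-1}$ points with pairwise gaps greater than $k$, such that*

$$|\gamma(y,y')-\Gamma_{ab}|\le2\qquad(y\in S_a,\ y'\in S_b,\ a\ne b).\tag{4}$$

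Follow a path in the touching graph from $z_a$ to some other $z_b$, and stop at the first point whose gap to $z_a$ exceeds $2k$. The points visited form a $1$-necklace $Y_a$ of width greater than $2k$. Applying (2) to the last step shows that $\gamma(z_a,y)\le2k+1$ for all $y\in Y_a$. For $y\in Y_a$ and $y'\in Y_b$, two applications of (2) give each of

$$\gamma(y,y')\le\max(2k+1,\Gamma_{ab})+2,\qquad \Gamma_{ab}\le\max(2k+1,\gamma(y,y'))+2.$$

Since $\Gamma_{ab}>2k+3$, these imply (4). Lemma 7 with $s=j=k$ now provides $S_a\subset Y_a$, proving the claim.

To pass from gaps to distances, we must equalize the radii. Let $S=\bigcup_aS_a$. Distinct points of $S$ have gaps in $(0,E]$. Put $R(y)=r(y)+E$, let $w$ minimize $R$ on $S$, and place the origin at $w$. For distinct $y,y'\in S\setminus\{w\}$ we have $r(y)\le\|y\|\le r(y)+R(w)$, and therefore

$$\|y-y'\|\ge r(y)+r(y')\ge\|y\|+\|y'\|-2R(w).\tag{5}$$

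Call $y\in S$ *far* if $\|y\|>2pmR(w)$.

**Claim 2.** *At most $2m$ points are far.*

Otherwise two far points $y,y'$, with $\|y\|\le\|y'\|$, have a coordinate of largest absolute value in the same position $i$ and with the same sign. Let $\beta=m^{-1/p}\|y\|$, and let $v=\pm\beta e_i$ have that sign. Both $i$th coordinates have absolute value at least $\beta$. Hence $\|y'-v\|\le\|y'\|$ and $\|y-v\|^p\le\|y\|^p-\beta^p=(1-1/m)\|y\|^p$. It follows that

$$\|y-y'\|\le\|y'\|+\Big(1-\frac1{pm}\Big)\|y\|<\|y\|+\|y'\|-2R(w).$$

This contradicts (5) and proves the claim.

If $y$ is not far, then $R(w)\le R(y)\le3pmR(w)$. This range is covered by $B$ intervals of the form $[R_0,(1+1/E)R_0]$ with $R_0\ge R(w)\ge E$, where

$$B\le 2E\ln(3pm)+1\le15k\ln(3pm).$$

By (3), each $S_a$ has more than $B$ points that are not far. So it contains two points $x_a\ne x_a'$ whose values of $R$ lie in a common interval. At least $2^{2k}/B\ge2^k$ indices $a$ use the same interval. Keep $2^k$ of these pairs, and let $R_0$ be the left end of their interval.

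All retained radii lie in $[R_0-E,\ R_0-E+R_0/E]$. Consequently:

1. every distance is at most $2(R_0-E)+2R_0/E+E\le3R_0$;
2. $\|x_a-x_a'\|\ge2(R_0-E)+k\ge R_0/5$, because $k\ge E/5$;
3. by (4), the four distances between two pairs lie in an interval of length $4+2R_0/E\le6R_0/E$.

After division by $3R_0$, these pairs are cherries with tolerance $2/E\le1/k$. ∎

## 6 Improvement via Rank

Define

$$\Phi_p(m)=\begin{cases}m^{1/3}(\log m)^{1/3}&\text{if $p$ is an even integer},\\ m^{1/3}(\log m)^{5/6}&\text{for all other }p\in[1,\infty).\end{cases}$$

Our main result is the following.

**Theorem 10.** *For each $1\le p<\infty$ there is a constant $K_p$ such that every finite $X\subset\ell_p^m$ and every $o\in X$ satisfy*

$$\textbf{Gromov's embedding:}\qquad\|d_X-t_{X,o}\|_\infty\le2K_p\,\Phi_p(m)\operatorname{hyp}(X),$$

$$\textbf{SLHC:}\qquad\|d_X-u_X\|_\infty\le K_p\,\Phi_p(m)\operatorname{ult}(X).$$

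When $p$ is not an even integer, the proof uses a one-dimensional lemma, proved in Appendix A.1. A kernel has *rank at most $r$* if it is a sum of $r$ products $f(s)h(t)$.

**Lemma 11.** *Suppose that $p\ge1$ is not an even integer, and let $0<\theta\le\frac12$. On $[-1,1]^2$ one can write $|s-t|^p=L(s,t)\pm Q(s,t)$, with a fixed sign, where $L$ has rank at most $C_p\theta^{-1}\log m$, the kernel $Q$ is positive semidefinite, and*

$$Q(s,s)\le C_p\theta^p\big(|s|^p+1/m\big).$$

*Proof of Theorem 10.* By Lemma 6, it suffices to show that a $1$-necklace in $\ell_p^m$ has width $E\le K_p\Phi_p(m)$. Define $k$ as in Theorem 9. We may assume that $k$ exceeds any given constant depending on $p$. We may also assume (3), since otherwise $k\le C_p\log m$. So there are $N=2^k$ cherries $(x_a,x_a')$ with tolerance $1/k$. After a translation, all their points have norm at most $1$.

For a kernel $F$ on these points, define the $N\times N$ matrix

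$$(\Delta F)_{ab}=\tfrac12\big(F(x_a,x_b')+F(x_a',x_b)-F(x_a,x_b)-F(x_a',x_b')\big).$$

The operation $\Delta$ is linear and does not increase rank. Let $A=\Delta F$ for $F(x,y)=\|x-y\|_p^p$. Since $s\mapsto s^p$ is $p$-Lipschitz on $[0,1]$, Definition 2 gives

$$A_{aa}\ge15^{-p},\qquad |A_{ab}|\le p/k\quad(a\ne b).$$

Let $A'$ be any matrix whose entries are within $1/k$ of those of $A$. For large $k$, Theorem 3 applies to $15^pA'$ with $\varepsilon=15^p(p+1)/k$, and yields

$$\operatorname{rank}A'\ge c_p\,\frac{k^3}{\log k}.\tag{6}$$

*Even $p$.* The kernel $(s-t)^p$ has rank at most $p+1$, so $\operatorname{rank}A\le(p+1)m$. Taking $A'=A$ in (6) gives $k^3\le C_pm\log k$, and hence $k\le C_p(m\log m)^{1/3}$.

*Other $p$.* Apply Lemma 11 in each coordinate and sum. This gives

$$F(x,y)=\widetilde L(x,y)\pm\langle\phi(x),\phi(y)\rangle,$$

where $\widetilde L$ has rank at most $C_p\theta^{-1}m\log m$ and $\|\phi(x)\|_2^2\le C_p\theta^p(\|x\|_p^p+1)$. Thus $A=\Delta\widetilde L\mp G$, where $G$ is the Gram matrix of the vectors

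$$v_a=\big(\phi(x_a)-\phi(x_a')\big)/\sqrt2.$$

These satisfy $\|v_a\|_2^2\le M\theta^p$ for some $M$ depending only on $p$.

Set $\eta=1/(M\theta^pk)$. Provided that $\eta<1$, Theorem 4 replaces $G$ by a matrix of rank at most $C\eta^{-2}k$, changing each entry by at most $1/k$. Now (6) gives

$$c_p\,\frac{k^3}{\log k}\le C_p\theta^{-1}m\log m+C_p\theta^{2p}k^3.$$

Choose $\theta$ so that the last term is half of the left side. Then $\theta$ is a constant multiple of $(\log k)^{-1/(2p)}$, so $\theta\le\frac12$ and $\eta<1$ for large $k$. We obtain

$$k^3\le C_p\,m\log m\,(\log k)^{1+1/(2p)}\le C_p\,m\log m\,(\log k)^{3/2}.$$

This forces $\log k\le C_p\log m$, and hence $k\le C_pm^{1/3}(\log m)^{5/6}$.

In both cases $E\le5k\le K_p\Phi_p(m)$. ∎

**Remark 12** (Sequence data). On $\{0,1\}^m$, Hamming distance equals squared Euclidean distance. So for $p=1$ and $X\subset\{0,1\}^m$, the matrix $A$ is a multiple of the Gram matrix of the vectors $x_a-x_a'$, and has rank at most $m$. The factor therefore improves to $O((m\log m)^{1/3})$. One-hot encoding extends this to sequences of length $m$ over any fixed alphabet.

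Theorem 10 also controls multiplicative distortion. Call a metric space *$(1+\varepsilon)$-ultrametric* if $d(x,z)\le(1+\varepsilon)\max(d(x,y),d(y,z))$ for all $x,y,z$.

**Corollary 13.** *Let $X\subset\ell_p^m$ be finite and $(1+\varepsilon)$-ultrametric. If $\kappa:=6\varepsilon K_p\Phi_p(m)<1$, then*

$$u_X\le d_X\le(1+\kappa)u_X.$$

*For $p=2$ and small $\varepsilon$, this applies whenever $m\le c\,\varepsilon^{-3}/\log(1/\varepsilon)$.*

*Proof.* Let $x\neq x'$ and $u=u_X(x,x')$. Follow an optimal chain from $x$ until it ends or first leaves the closed ball of radius $2u$ about $x$. Let $Y$ be the set of points visited, and let $y$ be the last one. Then $\operatorname{diam}Y\le6u$, so $\operatorname{ult}(Y)\le6\varepsilon u$. Also $u_Y(x,y)\le u$. By Theorem 10, $d_X(x,y)\le(1+\kappa)u<2u$. Hence the chain never left the ball, and $y=x'$. ∎

## 7 Tightness of Theorems 8 and 10

**Theorem 14.** *Let $k\ge182$ be an integer. Each space below contains a set $X$ of $2^k+1$ points such that every tree metric $t$ on $X$ satisfies*

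$$\|d_X-t\|_\infty\ge\frac k{504}\operatorname{ult}(X)\ge\frac k{504}\operatorname{hyp}(X)>0.$$

- **(a)** *The cube $\{0,1\}^m\subset\ell_p^m$, for $1\le p<\infty$ and $m\ge16k^3$.*
- **(b)** *The space $\ell_\infty^m$, for $m\ge8k$.*
- **(c)** *The space $\mathbb R^m$ with a suitable norm satisfying $\|z\|_2\le\|z\|\le(1+3\varepsilon)\|z\|_2$, for $0<\varepsilon\le\frac1{10}$ and $m\ge4k/\varepsilon^2$.*

Together with Gromov's theorem and Theorem 10, part (a) shows that the worst amplification factor for at most $n$ points in $\ell_2^m$ is $\min(\log n,m^{1/3})$, up to a factor $O((\log m)^{1/3})$.

All three constructions use one lemma.

**Lemma 15.** *Let $k\ge182$, $n=2^k$ and $X=\{x_0,\dots,x_n\}$. Suppose that for $i\ne j$ we have $d_X(x_i,x_j)=\psi(h_{ij})$, where*

$$\big|h_{ij}-k-\log|i-j|\big|\le3\tag{7}$$

*and $\frac13\le\psi'\le2$ on $[k/2,3k]$. Then $X$ satisfies the inequalities of Theorem 14.*

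*Proof.* For distinct $i,j,l$, we have $|i-l|\le2\max(|i-j|,|j-l|)$. So (7) gives $h_{il}\le\max(h_{ij},h_{jl})+7$, and $\operatorname{ult}(X)\le14$.

Take $x_0$ as base point and consider the chain $x_{n/2},\dots,x_n$. On this chain $h_{0i}\in[2k-4,2k+3]$, so the distances to $x_0$ vary by at most $14$. Also $h_{n/2,n}-h_{i,i+1}\ge k-7$. Thus every step of the chain satisfies

$$g(x_i,x_{i+1})-g(x_{n/2},x_n)\ge\frac{k-7}6-14\ge\frac k{12}.$$

For the Gromov products of a tree metric $t$, iterating (1) shows that this difference is at most $0$ for some $i$. Passing from $d_X$ to $t$ changes each product by at most $\frac32\|d_X-t\|_\infty$. Hence

$$\|d_X-t\|_\infty\ge\frac k{36}\ge\frac k{504}\operatorname{ult}(X).$$

In particular $d_X$ is not a tree metric, so $\operatorname{hyp}(X)>0$. Lemma 2 gives the remaining inequality. ∎

*Proof of Theorem 14.* Indices range over $0,\dots,2^k$, so there are at most $4^k$ pairs. The assertion is invariant under scaling.

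**(a)** Independently choose $l$ uniformly in $\{1-k,\dots,k\}$, a shift $\sigma$ uniformly in $[0,1)$, and fair bits $(b_z)_{z\in\mathbb Z}$. Set $f(i)=b_{\lfloor i2^{-l}+\sigma\rfloor}$. For $i\ne j$ and $a=\lfloor\log|i-j|\rfloor$,

$$4k\Pr[f(i)\ne f(j)]=\sum_{l=1-k}^k\min(1,|i-j|2^{-l})\in[k+a,\ k+a+2].$$

Let the coordinates of $x_i$ be the values at $i$ of $m$ independent copies of $f$, and put $h_{ij}=4k\|x_i-x_j\|_1/m$. By Hoeffding's inequality, $h_{ij}$ differs from its mean by more than $1$ with probability at most $2e^{-m/(8k^2)}\le2e^{-2k}$. Since $2\cdot4^ke^{-2k}<1$, some outcome satisfies (7) for all pairs.

The $\ell_p$ distances are a fixed multiple of $\psi(h_{ij})$, where $\psi(s)=pk^{1-1/p}s^{1/p}$. Its derivative $(k/s)^{1-1/p}$ lies in $[\frac13,2]$ on $[k/2,3k]$, so Lemma 15 applies.

**(b)** Let $\varphi(0)=0$ and $\varphi(s)=k+\log s$ for integers $s\ge1$. This function is increasing and subadditive. For integers $0\le a<k$ and $0\le b<8$, put

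$$Z_{a,b}=\{z\in\mathbb Z:\lfloor z/2^a\rfloor\equiv b\pmod 8\}.$$

Give $x_i$ the $8k$ coordinates $\varphi(\operatorname{dist}(i,Z_{a,b}))$. Then $\|x_i-x_j\|_\infty\le\varphi(|i-j|)$. If $|i-j|=1$, a coordinate with $a=0$ gives equality. Otherwise choose $a$ with $2^{a+1}\le|i-j|<2^{a+2}$, and $b$ with $i\in Z_{a,b}$. The numbers $\lfloor i/2^a\rfloor$ and $\lfloor j/2^a\rfloor$ differ by $2$, $3$ or $4$. So $\operatorname{dist}(j,Z_{a,b})\ge2^a$, and $\|x_i-x_j\|_\infty\ge k+a$. Lemma 15 applies with $\psi(s)=s$.

**(c)** By Hoeffding's inequality and a union bound, there are $v_i\in\{\pm m^{-1/2}\}^m$ with $|\langle v_i,v_j\rangle|\le\varepsilon$ for $i\ne j$. For $i<j$, put

$$z_{ij}=\frac{v_i-v_j}{\sqrt2},\qquad D_{ij}=1+\frac\varepsilon k\big(k+\log|i-j|\big)\in[1+\varepsilon,1+2\varepsilon],$$

and define

$$\|z\|=\max\Big(\|z\|_2,\ \max_{i<j}D_{ij}\frac{|\langle z,z_{ij}\rangle|}{\|z_{ij}\|_2^2}\Big).$$

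Since $\|z_{ij}\|_2^2\in[1-\varepsilon,1+\varepsilon]$, we have $\|z\|\le(1+2\varepsilon)(1-\varepsilon)^{-1/2}\|z\|_2\le(1+3\varepsilon)\|z\|_2$.

Vectors $z_{ij}$ for different pairs have inner product at most $(1+3\varepsilon)/2$ in absolute value. So at $z=z_{ij}$, every term coming from another pair is at most $(1+2\varepsilon)(1+3\varepsilon)/(2-2\varepsilon)<1$. Hence $\|z_{ij}\|=D_{ij}$. Lemma 15 applies to the points $x_i=kv_i/(\varepsilon\sqrt2)$ with $\psi(s)=s+k/\varepsilon$. ∎

The range of dimensions in Corollary 13 is also sharp up to logarithms.

**Proposition 16.** *For small $\varepsilon>0$ and $m\ge C\varepsilon^{-3}\log(1/\varepsilon)$, the space $\ell_2^m$ contains a $(1+\varepsilon)$-ultrametric arc. Finite subsets of this arc require arbitrarily large multiplicative distortion to embed in an ultrametric space.*

The proof is in Appendix A.2. Two points of a connected set are joined by chains with arbitrarily short steps, so Corollary 13 rules out nontrivial connected sets in its range. Thus the least Euclidean dimension admitting a connected $(1+\varepsilon)$-ultrametric set with more than one point is $\varepsilon^{-3}$, up to a factor $O(\log(1/\varepsilon))$.

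## 8 Discussion

For data measured in Euclidean, Hamming or any $\ell_p$ distance with $p<\infty$, the worst ratio between the global tree-fitting error and the local defect is $m^{1/3+o(1)}$. The bound is independent of the number of points and their spread, and both Gromov's embedding and SLHC attain the optimal exponent. Our results concern the order of growth; the constants have not been optimized.

We have not closed the logarithmic gap. In the Euclidean case it comes entirely from the factor $\log(1/\varepsilon)$ in Theorem 3, which is not known to be necessary; see [15] for a recent discussion. If that factor can be removed, our proof gives $\Theta(m^{1/3})$. If instead the amplification factor is not $O(m^{1/3})$, then Theorem 9 produces, for infinitely many $k$, sets of $2^k$ unit vectors with inner products $O(1/k)$ in dimension $o(k^3)$. These would beat the random construction. We also leave open whether some family of norms has an exponent below $1/3$.

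## A Proofs

### A.1 Proof of Lemma 11

Let $q$ be the integer with $2q-2<p<2q$, and let $T$ be the Taylor polynomial of cosine of degree $2q-2$. The function $\cos-T$ has constant sign, and the integral below converges at both ends. By scaling, there is therefore a nonzero constant $b_p$ with

$$|s|^p=b_p\int_0^\infty\big(\cos(s\xi)-T(s\xi)\big)\,\xi^{-1-p}\,d\xi.$$

For finitely supported signed measures, put $\mathcal B(\mu,\mu')=\iint|s-t|^p\,d\mu(s)\,d\mu'(t)$. Suppose that $\mu$ annihilates all polynomials of degree less than $q$. Then $\mu\otimes\mu$ annihilates $T((s-t)\xi)$, because each of its monomials has degree less than $q$ in $s$ or in $t$. Hence

$$\mathcal B(\mu,\mu)=b_p\int_0^\infty\Big|\int e^{is\xi}\,d\mu(s)\Big|^2\xi^{-1-p}\,d\xi.$$

So $\operatorname{sign}(b_p)\,\mathcal B$ is positive semidefinite on the space of such measures.

Partition $[-1,1]$ into at most $C\theta^{-1}\log m$ intervals $I$ such that

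$$|I|\le\theta\max(|s|,m^{-1/p})\qquad\text{for all }s\in I.$$

To do so, cut $[-m^{-1/p},m^{-1/p}]$ into $\lceil2/\theta\rceil$ equal pieces, and cut the remainder at the points $\pm m^{-1/p}(1+\theta)^j$. In each interval, take as *nodes* the midpoints of its $q$ equal parts.

For $s\in I$, let $\pi_s$ be the signed measure on the nodes of $I$ given by the Lagrange interpolation weights at $s$. Let $\mu_s=\delta_s-\pi_s$, where $\delta_s$ is the unit mass at $s$. Then $\mu_s$ is supported in $I$ and annihilates polynomials of degree less than $q$. The weights depend only on the relative position of $s$ in $I$, so $\mu_s$ has total variation at most $C_p$.

The kernel $Q(s,t)=\operatorname{sign}(b_p)\,\mathcal B(\mu_s,\mu_t)$ is positive semidefinite, and

$$Q(s,s)\le C_p|I|^p\le C_p\theta^p(|s|^p+1/m).$$

Finally,

$$L(s,t):=|s-t|^p-\mathcal B(\mu_s,\mu_t)=\mathcal B(\pi_s,\delta_t)+\mathcal B(\mu_s,\pi_t).$$

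Each term on the right has rank at most the total number of nodes, which is at most $C_p\theta^{-1}\log m$. ∎

### A.2 Proof of Proposition 16

All implied constants are absolute. Let $0<\alpha\le\frac12$ be small, and let $J=\lceil2\alpha^{-1}\log(1/\alpha)\rceil$. Take orthonormal coordinate vectors $e_{l,z}$, with $l$ read modulo $2J$ and $z$ modulo $2^{J+2}$. For integers $l,z$ and $0\le\theta\le1$, put

$$\omega_l(z+\theta)=\cos(\pi\theta/2)\,e_{l,z}+\sin(\pi\theta/2)\,e_{l,z+1}.$$

Each $\omega_l$ is a periodic curve of Euclidean unit vectors, and is $3$-Lipschitz in the $\ell_1$ norm. Moreover, $\omega_l(s)\perp\omega_l(t)$ when $2\le|s-t|\le2^{J+1}$. Define

$$F(s)=\sum_{l\in\mathbb Z}2^{-\alpha l}\big(\omega_l(2^ls)-\omega_l(0)\big),\qquad0\le s\le1.$$

The series converges because $0<\alpha<1$.

Given $s\ne t$, choose $j$ with $1\le2^j|s-t|<2$, and put $\sigma=2^js$ and $\tau=2^jt$. Then

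$$2^{\alpha j}\big(F(s)-F(t)\big)=\sum_{i\in\mathbb Z}2^{-\alpha i}\big(\omega_{j+i}(2^i\sigma)-\omega_{j+i}(2^i\tau)\big).$$

Let $W$ be the sum of the terms with $-J<i\le J$. The other terms have total $\ell_1$ norm $O(\alpha^{-1}2^{-\alpha J}+2^{-J/2})=O(\alpha)$.

The terms of $W$ are mutually orthogonal. Those with $i\ge1$ have squared norm $2\cdot4^{-\alpha i}$, and those with $i\le0$ have squared norm $O(2^i)$. Put $V^2=2\sum_{i=1}^J4^{-\alpha i}$, so that $V^2\ge\max(1,c/\alpha)$. Then $\|W\|_2^2=V^2+O(1)$, and thus

$$\|W\|_2=(1+O(\alpha))V.$$

The vector $W$ depends only on $j$ modulo $2J$ and on $\sigma,\tau$ modulo $2^{2J+1}$. It is $O(2^J)$-Lipschitz in $(\sigma,\tau)$ for the $\ell_1$ norm. So the set of all vectors $W$ that occur contains an $\alpha$-net, in the $\ell_1$ norm, of size $2^{O(J)}$.

Apply Theorem 4 with $\eta=\alpha$ to this net together with the coordinate vectors. The resulting map $P$ has target dimension $O(J/\alpha^2)=O(\alpha^{-3}\log(1/\alpha))$. It preserves the norms of net points up to a factor $1\pm\alpha$, and satisfies $\|Pv\|_2\le2\|v\|_1$ for all $v$. Replacing $2^{\alpha j}(F(s)-F(t))$ by a nearby net point, we obtain

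$$\|PF(s)-PF(t)\|_2=(1+O(\alpha))\,V2^{-\alpha j}=(1+O(\alpha))\,V|s-t|^\alpha.$$

The metric $|s-t|^\alpha$ satisfies the strong triangle inequality up to the factor $2^\alpha$. Taking $\alpha=c\varepsilon$ therefore makes $PF([0,1])$ a $(1+\varepsilon)$-ultrametric arc.

Among the points $PF(i/n)$, $0\le i\le n$, the distance between the ends is at least $n^\alpha/2$ times each consecutive distance. In an ultrametric space it is at most the largest consecutive distance. Every embedding of these points in an ultrametric space thus has multiplicative distortion at least $n^\alpha/2$, which tends to infinity with $n$. ∎
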